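# Lower bounds for multi-level checkpointing of linear workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benoit, Cavelan, Robert and Sun optimally place $k$ levels of checkpoints in a chain of $n$ tasks with $O(n^{k+1})$ operations. We study how far this can be improved in their model, where checkpoint costs do not depend on the task. For pure dynamic programs, which are fixed circuits of $\min$, $+$ and $\times$ gates, we prove an unconditional matching bound of $\Omega(n^{k+1})$ for every fixed $k\ge2$. Outside this class, a standard data structure gives $O(n^k\log n)$. We then show that the problem is W[SAT]-hard with parameter $k$. Moreover, time $O(n^{k-1-\delta})$ for a single $k\ge3$ would give an exponential speedup for Boolean formula satisfiability. These results concern exact optimization, and the reduction uses very high failure rates.

**Keywords:** Multi-level checkpointing, Fail-stop errors, Linear workflows, Dynamic programming, Lower bounds

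## 1. Introduction

Large platforms suffer from several types of fail-stop errors, and multi-level protocols provide one type of checkpoint for each. For a chain of $n$ tasks, Benoit, Cavelan, Robert and Sun [1] call the problem of minimizing the expected execution time MULTILEVEL. They solve it in $O(n^{k+1})$ time, with a dynamic program that remembers the last checkpoint of every level.

This may look wasteful. The earlier checkpoints affect the duration of the next task only through one number, the expected cost of a rollback. Also, the model leaves little room to encode a hard problem, since a task is described by its weight alone. We show that this one number nevertheless couples all the levels.

*Pure dynamic programs.* The algorithm of [1] evaluates fixed recurrences built from $\min$, $+$ and $\times$. We prove that every such algorithm needs $\Omega(n^{k+1})$ operations, for each fixed $k\ge2$. Theorem 4 of [1] is thus optimal in this class up to a constant factor.

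*Arbitrary algorithms.* Data-dependent branching easily saves a factor $n/\log n$. For $k\ge3$, we prove that the exponent cannot go below $k-1$, unless satisfiability of formulas with $\nu$ variables and $m$ leaves can be decided in time $2^{(1-\Omega(1))\nu}m^{O(1)}$. The same reduction excludes time $f(k)n^{O(1)}$ unless FPT = W[SAT], a collapse that would imply FPT = W[1].

Section 2 gives the model. Sections 3 and 4 prove the two lower bounds. Section 5 discusses related work, and Section 6 concludes.

## 2. Model

### 2.1. Computing the expected execution time

The tasks have weights $w_1,\dots,w_n$. A *site* is a boundary between tasks or an end of the chain. A schedule gives each site a level in $\{0,\dots,k\}$, with level $k$ at both ends. A checkpoint of level $\ell$ after a task costs $C_1+\dots+C_\ell$.

Errors of level $\ell$ strike computations at rate $\lambda_\ell$ and cause a rollback to the last site of level at least $\ell$. These sites cut the chain into *level-$\ell$ segments*. As in [1], $\lambda_1\ge\dots\ge\lambda_k$ and $C_1\le\dots\le C_k$. Our lower bounds use zero recovery costs.

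Write
$$\Lambda_\ell=\sum_{h>\ell}\lambda_h,\qquad \Lambda=\Lambda_0,\qquad \psi(w)=\frac{e^{\Lambda w}-1}{\Lambda},\qquad y_i=\psi(w_i).$$
Let $D_i$ be the cost of the checkpoint after task $i$. Let $K_{ij}$ be the sum of $\lambda_\ell$ over those $\ell$ for which tasks $i$ and $j$ share a level-$\ell$ segment. The expected execution time is $E=\sum_j\tau_j$, where
$$\tau_j=D_j+y_jA_j,\qquad A_j=1+\sum_{i<j}K_{ij}\tau_i. \tag{1}$$
Indeed, $A_{j+1}=e^{\Lambda w_j}A_j$ inside a level-1 segment. A segment of weight $W$ starting at task $j$ therefore takes time $\psi(W)A_j$ before its checkpoint, which is the formula for $E_{comp}$ in [1, Section 3.2]. Unrolling (1) gives
$$E=\sum_{p\ge1}\ \sum_{i_1<\dots<i_p}(D_{i_1}+y_{i_1})\,K_{i_1i_2}y_{i_2}\cdots K_{i_{p-1}i_p}y_{i_p}. \tag{2}$$
This polynomial is multilinear in $y$ and has nonnegative coefficients.

### 2.2. Moving a checkpoint

*Displacing* a site by $x$ adds $x$ to the weight before it and subtracts $x$ from the weight after it. The *window* of a site of level $\ell\ge1$ is the union of its two adjacent level-$\ell$ segments.

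If task $i$ is outside the window, then $K_{ij}$ is the same for all $j$ inside. Hence (1) gives
$$E=E_0+U(\alpha A+\beta). \tag{3}$$
Here $\alpha A+\beta$ is the duration of the window, and $A$ is the value $A_j$ at its first task. The coefficients $\alpha,\beta$ depend only on weights inside the window. The quantities $E_0\ge0$ and $U\ge1$ depend only on weights outside it, and $A$ only on weights before it.

**Lemma 1.** *Suppose that $\partial E/\partial x=0$, and let $u$ be a parameter that changes only weights outside the window. Then*
$$\frac{\partial^2E}{\partial u\,\partial x}=-\frac UA\,\frac{\partial\beta}{\partial x}\,\frac{\partial A}{\partial u}.$$

*Proof.* By (3), $\alpha_xA+\beta_x=0$. The mixed derivative is therefore $U\alpha_xA_u$, with $\alpha_x=-\beta_x/A$. ∎

## 3. A tight bound for pure dynamic programs

Fix $n$ and $k$. In this section, a *platform* is a point of the open convex set $\lambda_1>\dots>\lambda_k>0$, $0<C_1<\dots<C_k$.

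A *pure dynamic program* is a circuit of two-input $\min$, $+$ and $\times$ gates that outputs the optimal expected time for all platforms and positive weights. Each leaf is either a value $\psi(w_i+\dots+w_j)$ or a positive real-analytic function of the platform. The recurrences of [1] form such a circuit with $O(n^{k+1})$ gates.

**Theorem 1.** *For every fixed $k\ge2$, every pure dynamic program for MULTILEVEL has $\Omega(n^{k+1})$ gates.*

We exhibit $\Omega(n^{k+1})$ schedules and charge each to a product gate, so that no gate is charged more than $2^{k+2}$ times.

Since $\psi(w+w')=\psi(w)+\psi(w')+\Lambda\psi(w)\psi(w')$, adding $O(n^2)$ gates lets us assume that the only leaves involving weights are the $y_i$. By continuity, the circuit is also correct when some weights are zero.

### 3.1. Building a balanced chain

Take $4^k$ tasks, called *anchors*. In the *canonical* schedule, every level-$\ell$ segment has $4^{\ell-1}$ anchors.

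Let $I_{k+1}$ be the whole chain. For $1\le l\le k$, let $I_l$ be the third of the four level-$l$ segments in $I_{l+1}$, and let $c_l$ be its left end. Put $I_0=I_1$ and let $c_0$ be its right end. Of the two anchors adjacent to $c_l$, call $\mathrm{in}(l)$ the one in $I_l$ and $\mathrm{out}(l)$ the other. For the canonical schedule, define
$$f_l=\frac{\partial E}{\partial w_{\mathrm{out}(l)}}-\frac{\partial E}{\partial w_{\mathrm{in}(l)}}\qquad(0\le l\le k).$$

**Lemma 2.** *There are a platform and anchor weights at which:*

*(a) the canonical schedule is the unique optimum, and its cost has a positive definite Hessian in the weights;*

*(b) $f_0=\dots=f_k=0$, and these functions have linearly independent gradients;*

*(c) $\partial f_l/\partial w_{\mathrm{in}(p)}$ is positive if $l=1$ and $p\ge2$, and negative otherwise;*

*(d) $\partial f_l/\partial w_{\mathrm{out}(1)}<0$ for all $l\ne1$.*

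*Proof.* Take $\lambda_\ell=8^{1-\ell}\varepsilon$ and $C_\ell=2^{\ell-2}\varepsilon$, with $\varepsilon$ small. By (2),
$$E=\sum_iw_i+\sum_\ell\sum_{W}\Big(C_\ell+\frac{\lambda_\ell W^2}2\Big)+O(\varepsilon^2),$$
where $W$ ranges over the weights of the level-$\ell$ segments. Each bracket is at least $\lambda_\ell4^{\ell-1}W$, with equality only for $W=4^{\ell-1}$. This gives (a) whenever the weights are $1+O(\varepsilon)$.

Next,
$$f_l=\sum_i\big(K_{i,\mathrm{out}(l)}-K_{i,\mathrm{in}(l)}\big)w_i+O(\varepsilon^2).$$
The sum vanishes at unit weights. Its coefficient of $w_{\mathrm{out}(p)}$ is positive for $p=l$ and zero for $p>l$. The implicit function theorem, applied to $f/\varepsilon$, gives (b) at weights $1+O(\varepsilon)$.

For $i\in I_l$, the coefficient of $w_i$ is negative and of order $\varepsilon$. In every other case of (c) and (d), the anchor $i$ lies in $I_k$ and before the window of $c_l$. Then Lemma 1 applies with $\partial A/\partial w_i>0$. If the site has level $\ell$ and follows anchor $t$, then, summing over its window,
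$$\beta_x=\sum_{s<t}D_s(K_{st}-K_{s,t+1})-D_t\Lambda_\ell+O(\varepsilon^3).$$
For $\ell=1$ the sum is empty, so $\beta_x<0$. For $\ell\ge2$ the sum is at least $C_1\lambda_2$, while $D_t\Lambda_\ell\le\frac47C_1\lambda_2$, so $\beta_x>0$. Finally, $f_l=\partial E/\partial x$ for $l\ge1$, and $f_0=-\partial E/\partial x$. The stated signs follow. ∎

### 3.2. Placing candidate checkpoints

At each $c_l$, insert a *cluster* of at least $N=\lfloor(n-4^k)/(k+1)\rfloor$ tasks, for a total of $n$ tasks. Number each cluster from its outer side to its inner side.

A vector $v\in\{1,\dots,N\}^{\{0,\dots,k\}}$ defines a schedule with the canonical checkpoints, in which tasks $1,\dots,v_l-1$ of cluster $l$ lie on the outer side of its checkpoint. Let $E_v$ be its cost. We use two facts.

**(F1)** *Each $v$ is the unique optimum on a nonempty open set of weights and platforms.*

With zero cluster weights, a second checkpoint in a cluster only adds cost. So for small cluster weights, optimal schedules have exactly the canonical checkpoints. Now carve the cluster tasks out of the adjacent anchors, in such a way that $v$ checkpoints at the positions of Lemma 2. Any other choice displaces a site, and costs more by (a) and (b).

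**(F2)** *Near the point of Lemma 2, suppose that each cluster has at most one task of nonzero weight, and that these weights are small. Then only the sides of these tasks remain to be chosen. Moving the task of cluster $l$, of value $y$, from the inner to the outer side changes $E$ by exactly $yf_l$.*

Here $f_l$ is evaluated without that task, and with the other cluster tasks merged into their anchors. The identity holds because the change is affine in $y$, vanishes at $y=0$, and has derivative $f_l$ there.

### 3.3. Sharing a product gate

Selecting one input of each $\min$ gate turns the circuit into an arithmetic circuit. Each gate then computes a polynomial in $y$ that bounds its true value from above. There are finitely many selections, and at every input one of them gives the true output. By (F1) and analyticity, some selection outputs $E_v$ identically. Fix one for each $v$.

Let $G_g^v,H_g^v$ be the polynomials entering a product gate $g$. Write $[\mu]$ for the coefficient of a monomial $\mu$. If $\mu$ has degree at least 2, then
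$$[\mu]E_v=\sum_g\ \sum_{\substack{\mu=\mu'\mu''\\ \mu',\mu''\ne1}}\pi_g^v\cdot[\mu']G_g^v\cdot[\mu'']H_g^v. \tag{4}$$
Here $\pi_g^v\ge0$ is a sum over the selected paths from $g$ to the output. Each path contributes the product of the constant terms of the factors multiplied in along it.

Let $y_*$ be the variable of the single anchor of $I_1$, and put
$$\mu_v=y_*\prod_{l=0}^ky_{l,v_l}.$$
A nonempty proper subset $P$ of $\{*,0,\dots,k\}$ splits $\mu_v$ as $\mu_v^P\mu_v^{\bar P}$. We say that $v$ *uses* $(g,P)$ if the corresponding term of (4) is positive. This does not depend on the platform.

**Lemma 3.** *Suppose that $v$ and $v'$ both use $(g,P)$, with factors $G,H$ and $G',H'$ respectively. If $\mu_v^{\bar P}$ and $\mu_{v'}^{\bar P}$ share a variable $z$, then $[\mu_v^P]G=[\mu_v^P]G'$.*

*Proof.* The polynomial $\pi_g^vGH$ is coefficientwise at most $E_v$. Hence $G$ is multilinear and does not contain $z$. The same holds for $G'$.

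Suppose that $v$ is optimal at an input where $\mu_v^{\bar P}>0$. The true value of the first input of $g$ must equal $G$, since a smaller value would make the output smaller than $E_v$. Thus $G\le G'$ at this input, and at limits of such inputs. Symmetrically, $G'\le G$ where $v'$ is optimal and $\mu_{v'}^{\bar P}>0$.

In $G'-G$, set to zero every cluster variable outside $\mu_v^P$, and suppose that the result is nonzero. Let $J_0$ be the set of clusters $l\in P$ with $v_l<v'_l$. Choose a monomial whose set $J$ of clusters from $J_0$ is minimal, and set the variables of $J_0\setminus J$ to zero. What remains is
$$Q\prod_{l\in J}y_{l,v_l},$$
where $Q\ne0$ contains neither $z$ nor the displayed variables. Schedule $v$ puts all remaining cluster tasks on the inner side. Schedule $v'$ puts exactly those of $J$ on the outer side.

By Lemma 2(b), choose nearby anchor weights with $f_l=0$ on $J$ and $f_l>0$ elsewhere. All later changes are small enough that tasks of clusters outside $J$ prefer the inner side. In particular, the zero variables of $\mu_v^{\bar P}$, or those of $\mu_{v'}^{\bar P}$, can be made slightly positive without affecting optimality.

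If $z$ belongs to cluster $p$, give it a small weight taken from $\mathrm{in}(p)$. If $z=y_*$, put $p=1$. In both cases, varying $z$ amounts to varying $w_{\mathrm{in}(p)}$, in either direction.

*Case 1: $1\notin J$ or $p\le1$.* By (c), decreasing $z$ slightly makes every $f_l$ positive. With tiny positive weights in $J$, schedule $v$ is then optimal by (F2), so $Q\ge0$. Increasing $z$ slightly makes $f_l$ negative on $J$. Then $v'$ is optimal, so $Q\le0$.

*Case 2: $1\in J$ and $p\ge2$.* By (d), adding a small weight $t$ to $\mathrm{out}(1)$ makes $f_l<0$ on $J\setminus\{1\}$. Fix $t$. Keeping this property, perturb the anchors so that, without the added weight, $f_1=0$ and all other $f_l$ are positive.

Increasing $z$ slightly now makes every $f_l$ positive, so $Q\ge0$ as before. Alternatively, decrease $z$ slightly, so that $f_1<0$, and give weight $t$ to the task of cluster 1. By the exact identity in (F2), this task strictly prefers the outer side. Tiny tasks in the other clusters of $J$ then prefer the outer side too. Thus $v'$ is optimal and $Q\le0$.

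In each case, the two inputs agree on the variables of $Q$. The strict inequalities persist when we perturb the anchors and the platform, and let the cluster variables of $Q$ take small positive values. So $Q$ vanishes on an open set, hence identically. This is a contradiction. ∎

### 3.4. Complexity

Put $\rho_l=\Lambda_l/\Lambda_{l-1}$ for $l\ge1$, and $\rho_0=\rho_1$. In (2), the factor linking the task of cluster $l\ge1$ to the next task of $\mu_u$ is $\Lambda_{l-1}$ if that cluster task is on the inner side, and $\Lambda_l$ otherwise. The last factor is likewise $\Lambda_0$ or $\Lambda_1$. Terms starting with some $D_i$ vanish because $\Lambda_k=0$. Hence
$$[\mu_u]E_v=\Gamma\prod_{l:\,u_l<v_l}\rho_l,\qquad \Gamma=\Lambda_0\prod_{l<k}\Lambda_l. \tag{5}$$

Let $s$ be the number of product gates. Choose a platform with every $\rho_l<(2^{k+2}s)^{-2}$. Charge $v$ to a pair $(g,P)$ whose term in (4), for $\mu=\mu_v$, is at least $\Gamma/(2^{k+2}s)$.

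Suppose that $v$ and $v'$ are charged to the same pair. Order the inputs of $g$ so that $*\notin P$. Apply Lemma 3 with $z=y_*$, to both $(v,v')$ and $(v',v)$. Then (4) gives
$$[\mu_{v'}^P\mu_v^{\bar P}]E_v\cdot[\mu_v^P\mu_{v'}^{\bar P}]E_{v'}\ \ge\ \Gamma^2(2^{k+2}s)^{-2}.$$
By (5), $v$ and $v'$ agree on $P$. Thus $\mu_v^P$ and $\mu_{v'}^P$ share a variable. The same argument, with the two inputs of $g$ exchanged, shows that they agree on $\bar P$.

So $v=v'$, and $2^{k+2}s\ge N^{k+1}$. This proves Theorem 1. ∎

## 4. Dealing with arbitrary algorithms

Purity matters in Theorem 1. For fixed positions of the higher-level checkpoints, the level-1 recurrence of [1] reads
$$E_j=C_1+\min_{i<j}\{E_i+A_{i+1}\psi(W_j-W_i)\},$$
where $W_j=w_1+\dots+w_j$, and $A_{i+1}$ is known once $E_i$ is. Each $i$ contributes an affine function of $e^{\Lambda W_j}$. A standard lower-envelope structure handles all $j$ in $O(n\log n)$ operations, for a total of $O(n^k\log n)$. The next theorem limits further progress.

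**Theorem 2.** *MULTILEVEL is W[SAT]-hard with parameter $k$. Moreover, suppose that for some $k\ge3$ and $0<\delta<1$ it can be solved in time $O(n^{k-1-\delta})$ times a polynomial in the bit length of its numbers. Then satisfiability of $\{\wedge,\vee,\neg\}$-formulas with $\nu$ variables and $m\ge\nu$ leaves can be decided in time $2^{(1-\delta/k)\nu}m^{O(1)}$.*

Both statements extend to MULTILEVEL-SILENT of [1], by setting the silent error rate and the associated costs to zero.

We use a single reduction. Let $r=k-2$, $b\ge1$, $q=rb$, $B\ge2$ and $N=B^b$. Consider an $\{\wedge,\vee\}$-formula on integer variables $0\le z<N$ and $0\le d_1,\dots,d_q<B$. Each of its $m$ leaves is a tabulated predicate of one variable. Put
$$\Pi=2^qm\log_2N,\qquad Z=(2^qNm)^q.$$

**Proposition 1.** *Satisfiability of such a formula reduces to MULTILEVEL with $k$ levels. The reduction time and the number of tasks are at most $NB\,\Pi^{O(1)}$, and all numbers have $O(\log Z)$ bits.*

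*Proof of Theorem 2.* An assignment with exactly $r$ true variables is a list of $r$ distinct indices $d_j$. Literals and distinctness have polynomial-size formulas in the predicates $d_j=i$ and $d_j\ne i$. So $b=1$ gives a parameterized reduction from weighted formula satisfiability, which defines W[SAT] [15].

For the second statement, pad $\nu$ to a multiple of $(k-1)b$. Group the Boolean variables into $z,d_1,\dots,d_q$, with $N=2^{\nu/(k-1)}$. The total time is $N^{(1+1/b)(k-1-\delta)}m^{O(1)}$, so a large constant $b$ suffices. ∎

We now prove Proposition 1. Let $\theta=Z^{-c}$, for a sufficiently large absolute constant $c$. We write $O^*(x)$ for a quantity of absolute value at most $Z^{O(1)}x$, where the exponent is absolute and independent of $c$.

### 4.1. Encoding the formula

**Lemma 4.** *There are an integer $T\le\Pi^{O(1)}$ and a power of two $S$, with $N\le S\le NB\,\Pi^{O(1)}$, for which the following holds. Given positive $\kappa_1,\dots,\kappa_r$ with $\kappa_p^{\pm1}\le\Pi^{O(1)}$, one can construct*
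$$F=\sum_p\kappa_pu_p\Big(u_p+2\sum_{p'>p}u_{p'}\Big)+\sum_{t=1}^T\mu_t(s_t-s_{t-1})^2+\sum_{t=0}^T\big(g_ts_tX+f_t(s_t)\big),$$
*where $X=\sum_pu_p$, each $u_p$ ranges over $N$ reals, and each $s_t$ ranges over $I=\{-S,\dots,S-1\}$. The minimum of $F$ is $0$ if the formula is satisfiable, and at least $Z^{-O(1)}$ otherwise. The $\mu_t$ are positive. All of $u_p,g_t,f_t,\mu_t^{\pm1}$, and the inverse gaps between values of $u_p$, are $O^*(1)$.*

*Proof.* **A counter.** The formula can be evaluated in $m$ steps by a counter in $\{0,\dots,m\}$. The counter starts at 0 and ends at the truth value. Each step applies a nondecreasing map that depends on one variable.

To see this for a conjunction, evaluate the first operand. Then evaluate the second from the state "true", carrying "false" along as a new least state. Finally merge the two false states. Disjunction is symmetric. We append an identity step on $d_q$.

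**Moves.** We view $s_0,\dots,s_T$ as states joined by moves of two kinds.

- An *update* carries a nondecreasing map $\phi:I\to I$. It is *correct* if $s_t=\phi(s_{t-1})$.
- A *digit move* $(j,\sigma)$ has *type* $j$. It is *correct* if $s_t-s_{t-1}=\sigma d_j$.

Define sequences of moves by
$$\mathrm{Read}(j,\sigma)=\mathrm{Probe}_j\ (j,\sigma)\ \mathrm{Probe}_j,$$
where $\mathrm{Probe}_j$ concatenates, for $i=1,\dots,j-1$ in order,
$$\mathrm{Read}(i,1)\ \mathrm{Read}(i,-1)\ \mathrm{Read}(i,-1)\ \mathrm{Read}(i,1).$$
With correct moves, a probe returns to its starting state, and $\mathrm{Read}(j,\sigma)$ adds $\sigma d_j$. The latter has $9^{j-1}$ moves.

Put $W=m+1$. The state $(zB+d)W+e$ stores $z$, a digit $d$ and the counter $e$. A step on $d_j$ consists of $\mathrm{Read}(j,W)$, an update of the counter, and $\mathrm{Read}(j,-W)$. A step on $z$ needs only the update. Each update is the identity outside $[0,NBW)$, and is nondecreasing.

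This defines $T$. Let $S$ be the least power of two above $NBW+qB$, so that correct runs from a state $zBW$ stay in $I$.

**Costs.** Charge 1 unless $s_0=zBW$ for some $0\le z<N$. Charge 1 unless $s_T\equiv1\pmod W$.

For an update, choose $\Phi$ with $\Phi(0)=0$ and
$$\Phi(s')-\Phi(s'-1)=\min\big(\{s:\phi(s)\ge s'\}\cup\{S\}\big)-\tfrac12.$$
For fixed $s$, the function $\Phi(s')-ss'$ is minimized at $s'=\phi(s)$, with margin $1/2$. Charge its excess over that minimum. This has the required form, with $\mu_t=1/2$.

For digit moves, put $\varepsilon=\kappa_{\min}/(48T^2S^4\kappa_{\max})$. Let $u_p=\sum\varepsilon^jd_j$, summed over the $p$-th block of $b$ consecutive digits. The numbers $X_j=\sum_{i\ge j}\varepsilon^{i-j}d_i$ satisfy $0\le X_j-d_j\le1/(4S)$.

Let $T_j\ge1$ be the number of moves of type $j$. If $j$ lies in block $p$, the *ideal cost* of a move $(j,\sigma)$ is
$$\mu_t\big[(s_t-s_{t-1})^2-2\sigma(s_tX_j-s_{t-1}X_j)\big],\qquad \mu_t=\frac{\kappa_p\varepsilon^{2j}}{T_j\sigma^2}.$$
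The correct move minimizes it, with margin $\mu_t/2$. The minima for type $j$ total $\kappa_p\varepsilon^{2j}(d_j^2-2d_jX_j)$. Summed over $j$, they exactly cancel the first sum in $F$.

Since $F$ may use $X$ but not $X_j$, the *actual cost* replaces $s_{t-1}X_j$ and $s_tX_j$ by the estimates of the preceding and following probes. A probe starting at $s$ has the estimate
$$\varepsilon^{-j}\Big(sX-\sum_{i<j}\varepsilon^i\,\frac{(s_i^+)^2-(s_i^-)^2}4\Big),$$
where $s_i^+$ and $s_i^-$ are the states after the first and third of its four Reads of $i$. The actual cost has the required form.

**Correctness.** If all digit moves are correct, then $s_i^\pm=s\pm d_i$ and every estimate is exact. In that case $F=0$ for a correct accepting run, and $F\ge1/2$ otherwise.

Now let $i$ be the least type of an incorrect digit move. For types $j\le i$, actual and ideal costs agree. For $j>i$, the parts of each probe with index below $i$ are correct, so its estimate has absolute value at most $2S^2\varepsilon^{i-j}$. Actual and ideal costs then differ by at most $12\kappa_{\max}S^2\varepsilon^{2i+1}$. Therefore
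$$F\ge\frac{\kappa_{\min}\varepsilon^{2i}}{2TS^2}-12T\kappa_{\max}S^2\varepsilon^{2i+1}=\frac{\kappa_{\min}\varepsilon^{2i}}{4TS^2}\ge Z^{-O(1)}.\qquad∎$$

### 4.2. Building the skeleton

We next build a chain whose second derivatives supply the products in $F$. Set
$$a=\theta^{-5},\qquad L=\log_2(2S),\qquad M=100^k(L+7)^2T,\qquad M_\ell=3^{\ell-3}M.$$
The platform is
$$C_2=(L+7)\theta a,\qquad C_\ell=9^{\ell-3}C_2,\qquad \lambda_\ell=\lambda:=\frac{2C_2}{(aM)^2}\quad(\ell\ge3),$$
$$\lambda_1=1-\theta,\qquad\lambda_2=\theta-\Lambda_2,\qquad C_1=\gamma/\theta,\qquad\gamma=C_2\Lambda_2/2.$$
Thus $\Lambda=1$ and $\Lambda_1=\theta$. The rates and costs are ordered as required.

A task is *light* if $y=1$, and *heavy* if $y=a$. The skeleton has $M_{k+1}$ *cells*. Cell $t$ consists of $e_t$ light tasks, one heavy task, and $L+4-e_t$ light tasks, where $e_t$ alternates between 1 and 3.

The canonical schedule checkpoints every site. Its level-2 segments are the cells, and its level-$\ell$ segments have $M_\ell$ cells for $\ell\ge3$. The following sites are *movable*:

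- the *selectors*, at the start of the last level-$\ell$ segment, for $3\le\ell\le k$;
- the *relays*, after cells $2,\dots,6(T+1)+1$ of the last level-3 segment;
- the $L$ *auxiliary* sites immediately before each selector or relay.

Selectors and relays are the *main* sites. Every movable site lies between two light tasks. We write $E_{uv}$ for second derivatives of the canonical cost in the displacements.

**Lemma 5.** *After displacing the movable sites by $O^*(\theta^2)$, the following hold.*

1. *The first derivatives in these displacements vanish.*
2. *Every other schedule costs at least 1 more than the canonical one.*
3. *$E_{vv}=4\theta a(1+O^*(\theta))$, and $E_{uv}=-2\theta a(1+O^*(\theta))$ for adjacent sites.*
4. *$E_{uv}=O^*(\theta)$ if $v$ is auxiliary and $u$ is neither equal nor adjacent to $v$.*
5. *$E_{uv}=-4\theta^2a(1+O^*(\theta))$ for consecutive relays, and $E_{uv}=0$ for other distinct relays.*
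6. *$E_{uv}=\chi_v+O^*(\theta)$ if $u$ is a selector and $v$ is a later main site. Here $|\chi_v|^{\pm1}\le\Pi^{O(1)}$. The number $\chi_v$ is positive for selectors and alternates in sign along the relays.*

*Proof.* Put $\varphi_j=1+\theta y_j$. Inside a cell, $A_{j+1}=\varphi_jA_j+\gamma$. Hence cell $t$, entered with value $A$, lasts $a_tA+b_t$, where
$$a_t=\frac{\prod_j\varphi_j-1}\theta=a(1+O^*(\theta)),$$
$$b_t=\hat D_t+C_1\sum_j\prod_{i>j}\varphi_i=\hat D_t+\gamma e_ta+O^*(\theta^3a).$$
Here $\hat D_t=O^*(\theta a)$ is the cost of the cell's last checkpoint, less $C_1$. Formula (2) holds for cells, with $a_t,b_t$ in place of $y,D$, and with $K_{st}=O^*(\theta/a)$ for $s\ne t$.

For distinct light tasks, and displacements at most $\theta$, this gives
$$\frac{\partial E}{\partial y_i}=\theta a(1+O^*(\theta)),\qquad\frac{\partial^2E}{\partial y_i\partial y_j}=\theta^2a\cdot\mathbf 1_{\text{same cell}}+O^*(\theta^3a).$$
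Since $\psi'=\psi''=2+O^*(\theta)$ on light tasks, we obtain item 3 and the first part of item 5. We also obtain strong convexity in the displacements, with modulus $\theta a/Z^{O(1)}$.

*Item 1.* Before displacement,
$$\frac{\partial E}{\partial a_t}=1+a\lambda\sum_{\ell=3}^k(M_\ell-1)+O^*(\theta^2). \tag{6}$$
Moreover, $\partial a_t/\partial y_i$ is the same for all light tasks, and $\partial b_t/\partial y_i=O^*(\theta^3a)$. The gradient is thus $O^*(\theta^3a)$. Strong convexity gives a critical point within distance $O^*(\theta^2)$.

*Item 2.* We first work before displacement. A level-2 segment with two heavy tasks costs at least $\theta a^2$, far above the canonical cost $O^*(a)$. For any remaining schedule, (2) gives
$$E\ge M_{k+1}a+\theta a\,n_1+C_2n_2+\sum_{\ell\ge3}\sum_h\Big(C_\ell+\lambda a^2\binom h2\Big).$$
Here $n_1$ counts light tasks sharing a level-2 segment with a heavy task, and $n_2$ counts level-2 segments. The index $h$ ranges over the numbers of heavy tasks in the level-$\ell$ segments. The canonical schedule attains this bound up to $O^*(\theta^2a)$. Three kinds of deviation cost at least $\theta a/Z^{O(1)}$.

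- The last bracket equals $\lambda a^2[(h-M_\ell)^2/2+(M_\ell-\frac12)h]$. So any $h\ne M_\ell$ adds at least $\lambda a^2/2$.
- A level-2 segment without a heavy task costs $C_2$ and saves at most $(L+6)\theta a$.
- If there is no such segment, omitting a checkpoint adds at least $\theta a$ in further terms of (2).

The only other schedules shift cell boundaries across light tasks. Suppose that cell $t$ gains $j_t$ tasks. Then $\sum j_t=0$ and $\sum j_t^2\ge2$. Expanding $(1+\theta)^{j_t}$ shows that $\sum a_t$ grows by at least $\theta^2a-O^*(\theta^3a)$. The sum $\sum\gamma e_ta$ falls by at most $3M_{k+1}\gamma a\le\theta^2a/2$. By (6), the cost grows by at least $\theta^2a/2-O^*(\theta^3a)$.

The displacement changes the costs of these last schedules, and of the canonical one, by $O^*(\theta^3a)$. It changes every other cost by a factor $1+O^*(\theta^2)$. All margins survive.

*Items 4 and 5.* Apply Lemma 1. For an auxiliary site, $\beta_x=O^*(\theta^2)$ and $A_u/A=O(1)$. Also $A\ge\theta a$, so (3) gives $U=O^*(1/\theta)$. For nonconsecutive relays, the later one does not affect the value $A$ of the earlier window.

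*Item 6.* Now $U$ and $A$ are $1+O^*(\theta)$. Displacing a selector $u$ of level $\ell$ changes the durations of its two cells at rates $\pm2\theta a(1+O^*(\theta))$, and those of later cells at rate $O^*(\theta^2a)$. The two cells enter $A$ with coefficients $\Lambda_\ell$ and $\Lambda_{\ell-1}$. Thus
$$A_u=-2\theta a\lambda(1+O^*(\theta)).$$

If $v$ follows cell $t$, then $\beta_x=2\theta a(\xi_v+O^*(\theta^3))$, where, summing over its window,
$$\xi_v=\gamma e_t+\sum_{s<t}\hat D_s(K_{st}-K_{s,t+1})-\hat D_tK_{t,t+1}.$$
For a relay, $\xi_v=\gamma(e_t-2)=\pm\gamma$. For a selector, the sum is at least $(M-1)C_2\lambda$, while the subtracted term is at most $9^kkC_2\lambda$. Lemma 1 gives the claim with
$$\chi_v=4\theta^2a^2\lambda\xi_v=\frac{8(L+7)\xi_v}{\theta^2M^2}.\qquad∎$$

### 4.3. Placing auxiliary checkpoints

Checkpoint costs are uniform, but $F$ contains arbitrary functions of one variable. The auxiliary sites will supply them.

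**Lemma 6.** *Let $0<\omega_1\le\dots\le\omega_L$. Let $Y_0$ consist of at most $2^L$ reals with gaps at least $g$, and let $|f|<\omega_1g^2/8$ on $Y_0$. There are sets $Y_1,\dots,Y_L$ in the convex hull of $Y_0$, with $|Y_d|=\lceil|Y_0|/2^d\rceil$ and gaps at least $g$, such that*
$$\min_{x_1\in Y_1,\dots,x_L\in Y_L}\ \sum_{d=1}^L\omega_d(x_{d-1}-x_d)^2=\mathrm{const}+f(x_0)\qquad(x_0\in Y_0).$$

*Proof.* Put $V_0=\max f-f$. We maintain that the intervals with centers $x\in Y_{d-1}$ and radii $\sqrt{V_{d-1}(x)/\omega_d}$ are disjoint.

Pair consecutive points $x<x'$. Define their parent $p\in Y_d$ by
$$V_{d-1}(x)+\omega_d(x-p)^2=V_{d-1}(x')+\omega_d(x'-p)^2=:V_d(p).$$
An unpaired last point is its own parent and keeps its value.

Disjointness gives $x<p<x'$. By the triangle inequality, the interval of radius $\sqrt{V_d(p)/\omega_d}$ about $p$ lies in the convex hull of its children's intervals. So the invariant persists, and this interval contains no other point of $Y_{d-1}$. Consequently
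$$V_{d-1}(x)=\max_{p\in Y_d}\big(V_d(p)-\omega_d(x-p)^2\big).$$
Iterating this identity proves the lemma, since $Y_L$ is a singleton. ∎

We now give each main site $v$ a set of displacements $x_v$ and a function $f_v$, so that
$$G=\sum_{u<v\text{ main}}E_{uv}x_ux_v+\sum_vf_v(x_v)$$
satisfies
$$\min G=\min F+O^*(\theta^{3/4}). \tag{7}$$

*Selectors.* For the selector $v$ of level $p+2$, take $\kappa_p=\chi_v/2$, $x_v=u_p$ and $f_v=\kappa_pu_p^2$. By item 6, these produce the first sum of $F$ up to $O^*(\theta)$.

*Relays.* Each state $s_t$ receives six consecutive relays. A relay of *scale* $\sigma$ has displacements $\sigma s$ with $s\in I$. The six scales are
$$\sigma_1,\quad\theta^{3/4},\quad\sigma_3,\quad\sigma_4,\quad\theta^{3/4},\quad\theta^{3/2}.$$
The third and fourth relays have coefficients $\chi,\chi'$ of opposite signs. We can therefore choose positive $\sigma_3,\sigma_4$, both $O^*(1)$ and at least 1, with $\chi\sigma_3+\chi'\sigma_4=g_t$. We give the function $f_t$ to the third relay.

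For consecutive relays with displacements $\sigma s$ and $\sigma's'$, put $\zeta=-E_{uv}\sigma\sigma'/2>0$. Add $\zeta s^2$ and $\zeta s'^2$ to their functions. Their joint contribution becomes $\zeta(s-s')^2$.

Choose $\sigma_1$ so that $\zeta=\mu_t$ between groups $t-1$ and $t$, and take $\sigma_1=\theta^{3/2}$ in group 0. Since $\theta^2a=\theta^{-3}$, every $\sigma_1$ is within a factor $Z^{O(1)}$ of $\theta^{3/2}$.

Inside a group, $\zeta\ge\theta^{-3/4}/Z^{O(1)}$, whereas the rest of $G$ is $O^*(1)$. So all six relays take the same value $s$ at a minimum. By item 6, their products with the selectors total $g_ts_tX+O^*(\theta^{3/4})$. This proves (7).

Consecutive scales have ratio $O^*(\theta^{-3/4})$. Hence, if $g$ is the least gap between the displacements of $v$,
$$f_v/(\theta a)=O^*(\theta^{1/4})\,g^2. \tag{8}$$

*Auxiliary sites.* Let $x_0$ be the displacement of a main site, and $x_1,\dots,x_L$ those of its auxiliary sites. By item 3, their diagonal and adjacent terms in the second-order expansion of $E$ are $\theta a$ times
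$$\sum_{d=0}^Lp_dx_d^2-2\sum_{d=1}^Lp'_dx_{d-1}x_d,\qquad p_d=2+O^*(\theta),\quad p'_d=1+O^*(\theta).$$
Define $h_{-1}=0$, $h_0=1$ and $p'_{d+1}h_{d+1}=p_dh_d-p'_dh_{d-1}$. Then $h_d=d+1+O^*(\theta)$. Up to a multiple of $x_L^2$, the form equals
$$\sum_{d=1}^L\omega_d\Big(\frac{x_{d-1}}{h_{d-1}}-\frac{x_d}{h_d}\Big)^2,\qquad\omega_d=p'_dh_{d-1}h_d.$$
These weights increase with $d$. By (8), Lemma 6 applies to $f_v/(\theta a)$. We give the $d$-th auxiliary site the displacements $h_dY_d$. Minimizing these terms over the auxiliary sites then yields $f_v(x_0)$ plus a constant.

### 4.4. Correctness and complexity

Put $\eta=\theta^7$. Replace each movable site by a cluster of sites, one at displacement $\eta x$ for each allowed $x$. The gaps within a cluster are new short tasks. Let $E^\circ=O^*(a)$ be the canonical cost of the skeleton.

First consider schedules that use the canonical levels, with one checkpoint per cluster. Taylor's formula has no linear term, and its remainder is $O^*(a\eta^3)=O^*(\theta^2\eta^2)$. By item 4 of Lemma 5 and (7), the best such schedule costs
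$$E^\circ+\eta^2\big(c_0+\min F+O^*(\theta^{3/4})\big), \tag{9}$$
for a computable $c_0=O^*(\theta a)$.

For any other schedule, give each skeleton site the highest level used in its cluster. In (2), discard the terms containing the value $y$ of a short task. What remains is at least $1-O^*(\eta)$ times the cost of this skeleton schedule, plus $C_1$ for each extra checkpoint in a cluster. By item 2, this is at least $E^\circ+C_1-O^*(\theta^2)$. It exceeds (9), because $C_1\ge\theta/Z^{O(1)}$. Thus (9) is the optimum.

By Lemma 4, a computable threshold separates satisfiable from unsatisfiable formulas with a relative gap of at least $\theta^{20}$. All weights, rates and checkpoint costs are at least $\theta^9$. Rounding them to a common binary precision of order $\theta^{50}$ changes every cost by a factor $1+O^*(\theta^{41})$, by (2). This preserves the gap and the ordering of the parameters.

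The skeleton has $\Pi^{O(1)}$ tasks, and each main site adds $O(S)$ tasks together with its auxiliaries. Newton's method computes the critical point to the required precision in time $\Pi^{O(1)}$. Each application of Lemma 6 takes $O(S)$ operations, in $L$ rounds with divisors at least $\theta^2$, so $\Pi^{O(1)}$ working bits suffice. This proves Proposition 1. ∎

## 5. Related work

### 5.1. Checkpointing

Toueg and Babaoğlu [2] solved the single-level problem on chains, and [1] is its multi-level extension. Periodic multi-level patterns were analyzed to first order in [3]. Our canonical schedules are such patterns, and both lower bounds exploit terms that a first-order analysis discards. Checkpointing is NP-complete on join graphs [4], where the difficulty comes from the graph. We know of no published lower bound on the exponent for chains.

### 5.2. Lower bounds

Charging monomials to the gates that form them is a classical method for monotone circuits [5, 6]. Jukna [7] discusses its connection with dynamic programming. Here all three of $\min$, $+$ and $\times$ are available, and Lemma 3 shows that minimization does not allow a product gate to be reused.

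The recursive reading of digits in Lemma 4 follows the idea behind the parametric shortest path constructions of Carstensen [8], Mulmuley and Shah [9], and Gajjar and Radhakrishnan [10]. They count breakpoints. We additionally need the optimal value to cancel a prescribed quadratic form exactly. The counter is in the spirit of known encodings of formulas by layered planar graphs [11].

Conditional bounds for multidimensional dynamic programs appear in [13], where the transition costs are supplied as tensors. Such bounds have usually assumed the Strong Exponential Time Hypothesis or the APSP hypothesis, whose refutations were announced in 2026 (see [14]). We use neither. Basing hardness on the satisfiability of general formulas follows Abboud et al. [12].

## 6. Conclusion

The $O(n^{k+1})$ algorithm of [1] is optimal among pure dynamic programs. For arbitrary exact algorithms and $k\ge3$, the best exponent lies between $k-1$ and $k$, unless formula satisfiability admits an exponential speedup. Closing this gap is left open, as is a tight bound when silent errors are added. Our results do not exclude fast approximation algorithms, and Theorem 2 does not address platforms on which failures are rare.
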